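# Adapting to Steady Losses: Universal Online Convex Optimization beyond Small-Loss Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The universal algorithm UFO of Wang, Lu, Hu and Zhang attains regret $O(\sqrt{L_*})$, $O(d\log L_*)$ and $O(\log L_*)$ for convex, exp-concave and strongly convex losses that are smooth and nonnegative. Here $L_*$ is the total loss of the best action. We show that the size of this loss can be replaced by its fluctuation. Let $S_p$ be the sum of the $p$-th powers of the deviations of the best action's losses from an unknown constant. One algorithm attains $O(\sqrt{S_p\log S_p})$, $O(d\log S_p)$ and $O(\log S_p)$ regret for the three classes, simultaneously for all $p\in[1,2)$. It uses one loss value and one subgradient per round, and needs neither smoothness nor nonnegativity. Its bounds do not depend on the horizon. We prove that no such bound exists for $p=2$, and that our dependence on $2-p$ is optimal. A variant keeps the known small-loss and gradient-variation rates while adding the two new logarithmic bounds.

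## Introduction

In online convex optimization, a learner picks $x_t$ from a convex set $\mathcal X\subseteq\mathbb R^d$ in rounds $t=1,\dots,T$ and pays $f_t(x_t)$. Its regret is
$$R(T)=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(x_*),\qquad x_*\in\arg\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x).$$
A universal algorithm handles convex, exp-concave and strongly convex losses without being told the class or its modulus. Theorem 4 of Wang et al. (2020) shows that, for smooth nonnegative losses, such an algorithm can replace $T$ by $L_*=\sum_tf_t(x_*)$ in all three minimax rates.

This helps only when $x_*$ fits the data almost perfectly. We use a smaller quantity. With the diameter and the Lipschitz constant scaled to one, define the **spread**
$$S_p=\min_{|m|\le1}\sum_{t=1}^T|f_t(x_*)-m|^p .$$
For nonnegative losses, $S_1\le L_*$. Both the exponent and the free level $m$ give real gains.

- If $f_t(x_*)=t^{-2/3}$, then $L_*$ has order $T^{1/3}$, while $S_{7/4}=O(1)$.
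- Let $f_t(x)=(x-\xi_t)^2/4$ on $[-\frac12,\frac12]$, where the signs $\xi_t$ sum to zero and change $\Theta(T)$ times. Then $L_*$, the sum of squared gradients and the gradient variation all have order $T$, while $S_p=0$.

Our regret is bounded by a constant in both cases. Three obstacles have to be overcome.

- A steady loss does not make the gradients small, so self-bounding arguments fail. We add curvature that can later be revoked, and rescale each gradient according to the observed loss value.
- The level $m$ is unknown, and searching a grid of precision $1/T$ would cost $\log T$. We learn $m$ as an extra coordinate.
- The convex experts and the curved experts need different meta-algorithms. We make the output of one an anchor for the other.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_M^2=x^\top Mx$. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. We put $v_t=f_t(x_t)$ and $\ell_t=f_t(x_*)$. The observed subgradient at $x_t$ is $g_t$, with $g_0=0$. The point $x_0\in\mathcal X$ is arbitrary and fixed.

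## Related Work

Small-loss bounds for smooth losses are due to Srebro et al. (2010) in the convex case and Orabona et al. (2012) in the exp-concave case. UFO combines them with the universal methods of van Erven and Koolen (2016) and Wang et al. (2019). Later universal algorithms replace $L_*$ by the gradient variation
$$V_T=\sum_{t\ge2}\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2$$
(Zhang et al., 2022; Yan et al., 2024; Zhao et al., 2025). Yang et al. (2026) obtain universality with a single learner. All these bounds grow with $T$ in the second example above.

Sakaue (2026) proves minimax-optimal small-loss bounds for convex losses without smoothness, and Mayo (2026) treats linear losses on $\ell_p$ balls. The convex case of our result with $p=1$, $m=0$ and nonnegative losses should therefore be regarded as known. Our contribution is the passage from $L_*$ to $S_p$.

For finitely many experts, bounds in terms of the squared losses or the variance of the best expert are known (Cesa-Bianchi et al., 2007; Hazan and Kale, 2010; Steinhardt and Liang, 2014; Chen et al., 2021). Run with full information on a fine net of $\mathcal X$, such methods give regret $\sqrt{dS_2}+d$ up to factors of $\log T$. Those factors rule out any gain for curved losses.

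We borrow several techniques:

- Revocable curvature is the idea of Gupta et al. (2026), and trace-power potentials come from Cai et al. (2026). Both papers study online inverse optimization.
- The curved surrogate losses and their exponential weighting are those of van Erven and Koolen (2016) and UFO.
- The anchor's update is the corrected multi-scale method of Chen et al. (2021). Protecting one distinguished expert goes back to Even-Dar et al. (2008).
- The gradient-variation part follows Chiang et al. (2012), Wei et al. (2016) and Yan et al. (2024).

## Main Results

We first fix the setting. We then give an expert algorithm with fixed parameters, make it universal, and state lower bounds.

### Preliminary

**Assumption 1.** The set $\mathcal X$ is closed and convex, with diameter at most $D$.

**Assumption 2.** Each $f_t$ is convex and $G$-Lipschitz on $\mathcal X$. The learner observes $v_t$ and a subgradient $g_t$ with $\|g_t\|\le G$.

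**Definition 1.** A function $f$ is $\alpha$-exp-concave if $e^{-\alpha f}$ is concave. It is $\lambda$-strongly convex if $f-\frac\lambda2\|\cdot\|^2$ is convex.

As in UFO, the learner knows $G$, $D$ and $T$. We rescale so that $G=D=1$.

We may also assume $|v_t|\le2$. If $v_t>2$, the learner subtracts $v_t-2$ from $f_t$. The regret is unchanged and the new $\ell_t$ is still at least $1$, so $|\ell_t-m|$ does not increase for any $|m|\le1$. The case $v_t<-2$ is symmetric.

The experts receive the surrogate losses
$$h_t^\gamma(x)=v_t+\langle g_t,x-x_t\rangle+\gamma\|x-x_t\|_{M_t}^2,$$
which come in three types. We call the last two *curved*.

| Type | $M_t$ | $k$ | $\nu$ |
|---|---|---|---|
| convex | $0$ | | |
| exp-concave | $g_tg_t^\top$ | $d$ | $\min\{1,\alpha\}$ |
| strongly convex | $\Vert g_t\Vert^2I_d$ | $1$ | $\min\{1,\lambda\}$ |

**Lemma 1.** We always have $h_t^0\le f_t$ on $\mathcal X$. If $f_t$ belongs to a curved class and $\gamma\le\nu/4$, the surrogate of that type satisfies $h_t^\gamma\le f_t$ on $\mathcal X$.

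**Lemma 2** (the log-determinant bound of Hazan et al., 2007). Let $\beta>0$, $n_t\in\mathbb R^d$ and $A_t=I_d+\beta\sum_{s\le t}n_sn_s^\top$. Then
$$\sum_t\|n_t\|_{A_t^{-1}}^2\le\frac d\beta\ln\Big(1+\beta\sum_t\|n_t\|^2\Big).$$
By the one-dimensional case, the factor $d$ becomes $1$ if $n_sn_s^\top$ is replaced by $\|n_s\|^2I_d$.

### The Revocable Tilted Leader

Fix $q\in(0,1]$ and $\eta\in(0,\frac18]$, and put $p=2-q$ and $\tau=q/\sqrt d$. Define a slope and a penalty by
$$\chi(s)=\eta\min\{1,(s/\tau)^{p-1}\}\quad(s>0),\qquad \chi(0)=0,\qquad \phi(s)=|s|\,\chi(|s|).$$
The slope $\chi$ is nondecreasing. The penalty $\phi$ is an increasing bijection of $[0,\infty)$, and $\phi(2s)\le4\phi(s)$.

Let $\mathrm{Hub}_\sigma(r)$ be the Huber function, equal to $r^2/(2\sigma)$ for $|r|\le\sigma$ and to $|r|-\sigma/2$ otherwise.

The algorithm maintains a convex function $F$ of $z=(x,m)\in\mathcal X\times\mathcal I$. The interval $\mathcal I=[m_0-\rho,m_0+\rho]\subseteq[-1,1]$ holds the candidate levels. We write $h_t=h_t^\gamma$.

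> **Algorithm 1: Revocable Tilted Leader (RTL)**
>
> **Input:** a surrogate type, $\gamma\le\frac14$, $q$, $\eta$, $\mathcal I$ and $\kappa\ge1$.
>
> Start with $F(z)=\frac\kappa2\big(\|x-x_0\|^2+(m-m_0)^2/\rho^2\big)$. In round $t$:
>
> 1. Let $z_t=(y_t,m_t)$ minimize $F(z)+m$. Add $m-m_t$ to $F$, revoke at $z_t$, and output $z_t$.
> 2. Receive $h_t$ and set
> $$a_t=h_t(y_t)-m_t,\qquad b_t=(\nabla h_t(y_t),-1),\qquad c_t=1+4\,\mathrm{sgn}(a_t)\chi(|a_t|).$$
> 3. Add $c_t\langle b_t,z-z_t\rangle+\frac\gamma4\|x-y_t\|_{M_t}^2$ to $F$. Let $z_t'$ minimize $F$, and revoke at $z_t'$.
> 4. Set $\Delta_t=\langle b_t,z_t-z_t'\rangle$. If $\Delta_t>0$, find $\sigma_t>0$ with $\phi(\sigma_t)=\Delta_t$, and add to $F$ the *active term*
> $$\chi(\sigma_t)\,\mathrm{Hub}_{8\sigma_t}(\langle b_t,z-z_t'\rangle).$$
>
> To *revoke at* $\hat z$, take each active term $s$ with $|\langle b_s,\hat z-z_s'\rangle|>8\sigma_s$. Replace it permanently by the inactive affine term
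> $$\chi(\sigma_s)\,\mathrm{sgn}(\langle b_s,\hat z-z_s'\rangle)\,\langle b_s,z-z_s'\rangle .$$

The tilt $c_t\in[\frac12,\frac32]$ gives more weight to rounds whose loss exceeds the predicted level. This transfers the price of the Huber terms from the learner's deviations to those of $x_*$.

**Theorem 1.** Let the points $x_t\in\mathcal X$ be arbitrary, and suppose $h_t(x_*)\le\ell_t$ for all $t$. For every $m\in\mathcal I$, RTL satisfies
$$\sum_t\big[h_t(y_t)+\phi(a_t)\big]\le\sum_t\big[\ell_t+9\phi(\ell_t-m)\big]+\Gamma,$$
where $\Gamma$ is bounded as follows.

1. If $\kappa=\sqrt d/\eta$, then $\Gamma\lesssim\sqrt d/\eta$.
2. Let $E=2^{11}d/(q\eta^2)$. If the type is curved, $\kappa=1$ and $\rho^2\min\{T,E^{5/q}\}\le1$, then $\Gamma\lesssim k\ln E/(\gamma q)$.

From now on, let
$$N_p=d+\frac{d^{p/2}S_p}{2-p},\qquad \Lambda_p=\ln\frac{2N_p}{2-p}.$$

**Remark 1.** Since $\phi(s)\le\eta d^{(p-1)/2}|s|^p/q$, the best level gives $\sum_t\phi(\ell_t-m)\le\eta N_p/\sqrt d$. Suppose a bound $N\ge N_p$ is known. Play $x_t=y_t$ with the convex type, $\mathcal I=[-1,1]$, $\eta=\frac18\sqrt{d/N}$ and $\kappa=\sqrt d/\eta$. Then $R(T)\lesssim\sqrt N$.

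### A Universal Algorithm for Steady Losses

Let $J=\lceil\log_2T\rceil+4$. We use the grids
$$\gamma=2^{-l}\ (2\le l\le J),\qquad\eta=2^{-i}\ (3\le i\le J),\qquad q=2^{-j}\ (0\le j\le J).$$

**The anchor.** For each pair $e=(i,j)$, run RTL with the convex type, $\mathcal I=[-1,1]$ and $\kappa=\sqrt d/\eta$. Give it the rate $\beta_e=\eta/16$.

For a probability vector $\omega$ and a vector $c$, define
$$\mathrm{Prox}(\omega,c)_e=\omega_e\exp(-\beta_e(c_e+\mu)),$$
where $\mu$ makes the entries sum to one. Starting from $\hat\omega_{1,e}\propto4^{-i}2^{-j}$, set
$$\omega_t=\mathrm{Prox}\big(\hat\omega_t,(m_{t,e})_e\big),\qquad \bar y_t=\sum_e\omega_{t,e}y_{t,e},\qquad\hat\omega_{t+1}=\mathrm{Prox}\big(\omega_t,(a_{t,e}+4\beta_ea_{t,e}^2)_e\big).$$

**The pool.** Each expert in the pool has a rate $\gamma$, an initial weight $\pi_1$, a score $\mathrm{sc}_t$ and a hint $o_t$.

- **Curved RTL experts.** There is one for each curved type, each $(l,i,j)$, and each dyadic subinterval $\mathcal I$ of $[-1,1]$ with half-length $\rho=2^{-r}$, $0\le r\le\lceil\log_4T\rceil$. It uses $\kappa=1$ and $\pi_1=l^{-2}2^{-i-j}4^{-r}$.
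- **Optimistic experts.** There is one for each of the three types and each $l$. It has $\pi_1=l^{-2}$ and predicts
$$y_t=\arg\min_{x\in\mathcal X}\ \frac{\|x-x_0\|^2}{2\gamma}+\langle g_{t-1},x\rangle+\sum_{s<t}h_s^{2\gamma}(x).$$

All pool experts of curved type have $\mathrm{sc}_t=h_t^\gamma(y_t)$ and $o_t=0$. Those of convex type have
$$\mathrm{sc}_t=h_t^0(y_t)+\gamma\|g_t-g_{t-1}\|^2,\qquad o_t=\langle g_{t-1},x_t-y_t\rangle.$$
The initial weights sum to at most $4$.

> **Algorithm 2: Universal algorithm for Steady Losses (USL)**
>
> **Input:** an anchor weight $\theta\in\{0,1\}$. In round $t$:
>
> 1. Collect $\bar y_t$ and the predictions of the pool.
> 2. With sums over the pool, play
> $$x_t=\frac{\theta\bar y_t+\sum\gamma\pi_te^{\gamma o_t}y_t}{\theta+\sum\gamma\pi_te^{\gamma o_t}}.$$
> 3. Observe $v_t$ and $g_t$, and update all experts.
> 4. Set $\pi_{t+1}=\pi_t\exp(\gamma(v_t-\mathrm{sc}_t))$ for each expert in the pool.

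The right side of Step 2 depends on $x_t$ only through the scalar $\langle g_{t-1},x_t\rangle$, and is a bounded continuous function of it. A solution therefore exists by the intermediate value theorem.

**Theorem 2.** Under Assumptions 1 and 2, USL with $\theta=1$ satisfies the following for all $p\in[1,2)$ simultaneously:
$$R(T)\lesssim\begin{cases}\sqrt{N_p\big(1+\Lambda_p/\sqrt d\big)}+\Lambda_p&\text{for convex losses},\\[1mm] \big(1+\frac1\alpha\big)\dfrac{d\,\Lambda_p}{2-p}&\text{for $\alpha$-exp-concave losses},\\[2mm] \big(1+\frac1\lambda\big)\dfrac{\Lambda_p}{2-p}&\text{for $\lambda$-strongly convex losses}.\end{cases}$$

**Remark 2.** In the original units, $S_p$ is computed from $f_t/(GD)$. The three leading factors are then $GD$, $GD+1/\alpha$ and $GD+G^2/\lambda$, as for UFO.

Unlike UFO, USL reads the loss it suffers. This is necessary: subtracting $f_t(x_*)$ from each $f_t$ makes $S_p=0$ without changing any gradient or the regret.

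The convex bound carries a logarithm, which Theorem 5 shows to be unavoidable. Turning the anchor off gives up that bound and retains the earlier rates.

**Theorem 3.** Let $V=\sum_t\|g_t-g_{t-1}\|^2$. Under Assumptions 1 and 2, USL with $\theta=0$ satisfies
$$R(T)\lesssim\sqrt{(1+V)\ln\ln(16+V)}.$$
For either curved class and all $p\in[1,2)$, it also satisfies
$$R(T)\lesssim\frac1\nu\min\Big\{k\ln(2+V),\ \frac{k\Lambda_p}{2-p}+\ln\ln\frac{16}\nu\Big\}.$$
If the $f_t$ are convex and $H$-smooth on $\mathbb R^d$ and $g_t=\nabla f_t(x_t)$, then $V$ may be replaced by $V_T+H^3$. If they are also nonnegative on $\mathbb R^d$, it may be replaced by $HL_*+H^3$.

**Remark 3.** Earlier universal bounds treat $\ln\ln T$ as a constant. Theorem 3 thus matches the rates of Wang et al. (2020) in $L_*$ and of Zhao et al. (2025) in $V_T$ for all three classes. For curved losses it can be constant where those bounds have order $\log T$.

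### Lower Bounds

The following results hold for the expected regret of randomized learners that know $T$ and observe each $f_t$ completely.

**Theorem 4.** There is an absolute constant $c>0$ with the following property. Fix $d$, $p\in[1,2)$ and $\alpha,\lambda\in(0,\frac13]$. Take $L$, and then $T$, sufficiently large. For each of the three classes there is a domain on which every learner faces nonnegative losses with $\sum_tf_t(x_*)^p\le L$ and regret at least, respectively,
$$c\sqrt{\frac{d^{p/2}L}{2-p}},\qquad\frac{c\,d\ln L}{\alpha(2-p)},\qquad\frac{c\ln L}{\lambda(2-p)}.$$
Moreover, for $d=1$ and nonnegative $\lambda$-strongly convex losses with $\sum_tf_t(x_*)^2\le1$, the minimax regret tends to infinity with $T$.

For large $S_p$, Remark 1 and the two logarithmic bounds of Theorem 2 are therefore optimal up to absolute constants. The range $p<2$ cannot be extended for any of the three classes.

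**Theorem 5.** Consider the losses $1\pm x/2$ on $[0,1]$. Suppose that a learner has regret at most a constant $A\ge0$, for every $T$, whenever $f_t(x_*)$ is constant in $t$. Then for all large $n$ and $T=2n+1$, its regret on some sequence is at least $\frac18\sqrt{n\ln n}$.

These losses extend to smooth nonnegative convex functions on $\mathbb R$, and $S_p,L_*\le T$. Hence no algorithm has both UFO's convex bound and a horizon-free convex bound in terms of $S_p$.

## Conclusion and Future Work

The total loss of the best action can be replaced by its spread in universal regret bounds, for every exponent below two. The price is computation. USL runs $O(\sqrt T\log^3T)$ experts, and each RTL expert solves two convex programs with $O(t)$ terms in round $t$. We have assumed that these programs are solved exactly. Whether the same guarantees are possible at the cost of UFO remains open.

## Proof of Main Theorems

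### Proof of Theorem 1

The function $F$ is always differentiable and strongly convex. A revocation takes place at its current minimizer and leaves the gradient there unchanged. Revoking term $s$ therefore preserves the minimizer and raises the minimum by $4\sigma_s\chi(\sigma_s)=4\Delta_s$. Step 4 changes neither the minimizer nor the minimum.

Let $\mathcal A$ be the set of terms still active at the end. The quadratic part of term $s$ has Hessian $w_sb_sb_s^\top$, where $w_s=\chi(\sigma_s)/(8\sigma_s)$. Since $\gamma\le\frac14$, we have $\|\nabla h_t(y_t)\|\le\frac32\|g_t\|$. Hence $\|b_t\|\le2$ and $\Delta_t\le4$.

**The length of a step.** If $s\in\mathcal A$ and $s<t$, both $z_t$ and $z_t'$ lie in the quadratic region of term $s$. Define
$$K_t=\mathrm{diag}\Big(\kappa I_d+\frac\gamma2\sum_{s\le t}M_s,\ \frac\kappa{\rho^2}\Big)+\sum_{s\in\mathcal A,\,s<t}w_sb_sb_s^\top .$$
Add the first-order optimality conditions of $z_t$ and $z_t'$, and use convexity of the remaining terms of $F$. This gives $c_t\Delta_t\ge\|z_t-z_t'\|_{K_t}^2$. By Cauchy–Schwarz,
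$$0\le\Delta_t\le\tfrac32\|b_t\|_{K_t^{-1}}^2.\tag{1}$$

**A lower bound on the final $F$.** The minimum starts at zero. Step 1 cannot lower it, because the new minimum is the old function's value at $z_t$. Step 3 lowers it by at most $c_t\Delta_t$. Thus, at the end,
$$\min F\ge-\tfrac32\sum_t\Delta_t+4\sum_{t\notin\mathcal A}\Delta_t.\tag{2}$$

**An upper bound on the final $F$.** We use the following property of the tilt.

**Lemma 3.** Let $a,e\in\mathbb R$, $\sigma\ge0$ and $c=1+4\,\mathrm{sgn}(a)\chi(|a|)$. Then
$$c(e-a)+\chi(\sigma)|e-a|\le e-a-\phi(a)+9\phi(e)+2\phi(\sigma).$$

Evaluate $F$ at $z_*=(x_*,m)$. Put $\sigma_t=0$ when $\Delta_t=0$, and write
$$\chi_t=\chi(\sigma_t),\qquad e_t=\ell_t-m,\qquad U_t=\langle b_t,z_*-z_t\rangle,\qquad Q_t=\gamma\|x_*-y_t\|_{M_t}^2.$$
Since $h_t$ is quadratic, $U_t+Q_t=h_t(x_*)-m-a_t\le e_t-a_t$.

Whether revoked or not, the term from Step 4 is at most $\chi_t(|U_t|+\Delta_t)$ at $z_*$. Because $c_t-\chi_t\ge\frac14$,
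$$c_tU_t+\tfrac14Q_t+\chi_t|U_t|\le c_t(U_t+Q_t)+\chi_t|U_t+Q_t|\le c_t(e_t-a_t)+\chi_t|e_t-a_t|.$$
Apply Lemma 3 and add the contribution $m-m_t$ of Step 1. Round $t$ contributes at most
$$\ell_t-h_t(y_t)-\phi(a_t)+9\phi(e_t)+\tfrac{17}8\Delta_t$$
to $F(z_*)$. The initial term contributes at most $\kappa$. Comparison with (2) proves the theorem's inequality with
$$\Gamma=\kappa+4\sum_{t\in\mathcal A}\Delta_t .$$

**The terms that remain active.** These are controlled by a potential argument.

**Lemma 4.** Let $\mathcal A'\subseteq\mathcal A$ and $\zeta\in(0,1]$. If $1/w_t\le B\Delta_t^\zeta$ for all $t\in\mathcal A'$, then
$$\sum_{t\in\mathcal A'}\Delta_t\le32\,dB\kappa^{-\zeta}/\zeta.$$

The definitions of $\chi$ and $\sigma_t$ give
$$\frac1{w_t}=\frac{8\Delta_t}{\eta^2}\quad\text{if }\Delta_t\ge\eta\tau,\qquad\frac1{w_t}=\frac{8\tau}\eta\Big(\frac{\Delta_t}{\eta\tau}\Big)^{q/p}\quad\text{otherwise}.\tag{3}$$

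For Part 1, apply Lemma 4 to these two groups with $\zeta=1$ and $\zeta=q/p$. Using $\eta\tau\kappa=q$, we obtain
$$\sum_{t\in\mathcal A}\Delta_t\le256\big(1+p\,q^{-q/p}\big)\frac{\sqrt d}\eta.$$
Since $q^{-q/p}\le q^{-q}\le2$, Part 1 follows.

For Part 2, equation (3) with $\Delta_t\le4$ and $\tau\le1$ gives $1/w_t\le32\Delta_t^{q/2}/\eta^2$ on all of $\mathcal A$. Lemma 4 yields $\sum_{\mathcal A}\Delta_t\le E$.

Put $\delta=E^{-4/q}$. On the terms with $\Delta_t\le\delta$, apply Lemma 4 with $\zeta=q/4$ and $B=32\delta^{q/4}/\eta^2$. Their sum is at most $2E\delta^{q/4}=2$.

The other terms of $\mathcal A$ number $n\le\min\{T,E/\delta\}\le\min\{T,E^{5/q}\}$. For them, use (1), keeping in $K_t$ only the initial matrix and the $M_s$ of these $n$ rounds. For the exp-concave type, $\nabla h_t(y_t)$ is a multiple of $g_t$. For the strongly convex type, the first block is a scalar matrix. In either case, Lemma 2 bounds their sum by
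$$\frac32\Big(\frac{9k}{2\gamma}\ln(1+n)+n\rho^2\Big)\lesssim\frac{k\ln E}{\gamma q}.\qquad\blacksquare$$

### Proof of Theorem 2

Fix $p$ and write $q=2-p$, $N=N_p$, $\Lambda=\Lambda_p$ and $R=R(T)$. Let $m$ attain $S_p$. We may assume $R\ge0$. Define the anchor's surrogate regret by
$$\bar R=\sum_t[h_t^0(\bar y_t)-\ell_t].$$

**Lemma 5.** There is a grid value $q'\ge q/2$ whose penalty satisfies $\sum_t\phi(\ell_t-m)=\eta P$ for every $\eta$, where $P\le\min\{4T,2N/\sqrt d\}$.

**Lemma 6.** For every anchor expert $e=(i,j)$,
$$\sum_th_t^0(\bar y_t)-\sum_t\big[h_t^0(y_{t,e})+\phi(a_{t,e})\big]\lesssim(i+j)/\eta.$$

**Lemma 7.** Let $W$ be the final total weight of the pool. Then $W+\theta(R-\bar R)\le4$. Every expert in the pool satisfies
$$\sum_t(v_t-\mathrm{sc}_t)\le\gamma^{-1}\ln(W/\pi_1).$$

**Convex losses.** Take the anchor expert with exponent parameter $q'$ and the largest grid value $\eta\le\sqrt{(\sqrt d+\Lambda)/P}$, reading $1/0$ as $\infty$. This value exists because $P\le4T$. We have $i+j\lesssim\Lambda$, because $P\le2N$ and $q'\ge q/2$.

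Theorem 1(1) and Lemmas 5 and 6 give
$$\bar R\lesssim\eta P+\frac{\sqrt d+\Lambda}\eta\lesssim\sqrt{N(1+\Lambda/\sqrt d)}+\Lambda .$$
Lemma 7 gives $R\le\bar R+4$, which is the first bound. It also gives $W\le4+\bar R$. Consequently,
$$R\lesssim N/q,\qquad\ln(2+W)\lesssim\Lambda.\tag{4}$$

**Curved losses.** If $\nu<1/T$, then $R\le T<1/\nu$ and we are done. Otherwise the grid contains some $\gamma\in(\nu/32,\nu/16]$.

Choose the RTL expert of the correct type with this $\gamma$ and the following parameters:

- the exponent parameter $q'$;
- the largest grid value $\eta\le1/P$;
- the least $r$ with $4^r\ge\min\{T,E^{5/q'}\}$, where $E=2^{11}d/(q'\eta^2)$;
- an interval of half-length $2^{-r}$ that contains $m$.

Then $i+j+\ln E\lesssim\Lambda$ and $r\lesssim\Lambda/q$. Also $\ln l\lesssim\ln\ln(16/\nu)$. Lemma 1, Theorem 1(2) and Lemma 7 give, for either value of $\theta$,
$$R\lesssim\frac1\nu\Big(\frac{k\Lambda}q+\ln\ln\frac{16}\nu+\ln(2+W)\Big).\tag{5}$$

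If $\nu\le q/N$, then (4) already gives $R\lesssim1/\nu$. Otherwise the last two terms in (5) are $\lesssim\Lambda$. Both logarithmic bounds follow. $\blacksquare$

### Proof of Theorem 3

Assume again that $R\ge0$. With $\theta=0$, Lemma 7 gives $W\le4$. The bound involving $\Lambda_p$ is then (5). For the others we use the optimistic experts.

**Lemma 8.** An optimistic expert satisfies
$$\sum_t\big[\mathrm{sc}_t-h_t^{2\gamma}(x_*)\big]\lesssim\begin{cases}1/\gamma+\gamma V&\text{for the convex type},\\(k/\gamma)\ln(2+V)&\text{for a curved type}.\end{cases}$$

Let $\mathcal B=\sum_t[\ell_t-h_t^0(x_*)]\ge0$. For the convex type, Lemmas 7 and 8 give
$$R+\mathcal B\lesssim\gamma V+(1+\ln l)/\gamma.$$
Choose the largest grid value $\gamma\le\sqrt{\ln\ln(16+V)/(1+V)}$, which exists because $V\le4T$. This yields
$$R+\mathcal B\lesssim\sqrt{(1+V)\ln\ln(16+V)}.\tag{6}$$

Now consider curved losses. If $\nu<1/T$ or $\nu\le1/(2+V)$, then $R\lesssim1/\nu$. Otherwise choose $\gamma\in(\nu/32,\nu/16]$, for which $\ln l\lesssim\ln(2+V)$. Lemmas 1, 7 and 8 give $R\lesssim(k/\nu)\ln(2+V)$.

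For smooth convex losses, $\|g_t-\nabla f_t(x_*)\|^2\le2H[\ell_t-h_t^0(x_*)]$. Splitting $g_t-g_{t-1}$ through the two gradients at $x_*$ gives
$$V\le1+3V_T+12H\mathcal B.$$
If the losses are also nonnegative, then $\|g_t\|^2\le2Hf_t(x_t)$ for the original, unshifted losses. Hence $V\le8H(L_*+R)$.

By (6), both $R$ and $\mathcal B$ are $\lesssim(1+V)^{2/3}$. Young's inequality now gives $V\lesssim1+V_T+H^3$ and $V\lesssim1+HL_*+H^3$, respectively. $\blacksquare$

### Proof of Theorem 4

Let $\varepsilon_j=4^{-j}/(2\sqrt d)$ and $\mathcal X=[-\varepsilon_0,\varepsilon_0]^d$. For $\alpha\in[0,\frac13]$, put
$$\Psi(y)=|y|/2+\alpha y^2/2.$$
On $[-1,1]$ this function is convex and $1$-Lipschitz. For $\alpha>0$ it is $\alpha$-strongly convex, and hence $\alpha$-exp-concave.

**The construction.** Treat the coordinates $i$ in turn, each in phases $j=0,\dots,K-1$, starting from the center $u_0=0$. Phase $j$ has $n_j$ rounds with losses
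$$f_t(x)=\Psi(x^{(i)}-u_j-\xi_t\varepsilon_j),$$
where the $\xi_t$ are independent uniform signs. Let $Z_j$ be their sum over the phase. Set $u_{j+1}=u_j\pm\frac34\varepsilon_j$, with the plus sign exactly when $Z_j\ge0$. Finally set $x_*^{(i)}=u_K$.

The intervals $[u_j-\varepsilon_j,u_j+\varepsilon_j]$ are nested. Hence $y=x_*^{(i)}-u_j$ satisfies $|y|\le\varepsilon_j$ and $Z_jy\ge|Z_j|\varepsilon_j/2$.

In phase $j$, the learner's expected loss per round is at least $\Psi(\varepsilon_j)$, by convexity and symmetry. The comparator pays
$$f_t(x_*)=\Psi(\varepsilon_j)-\xi_ty\big(\tfrac12+\alpha\varepsilon_j\big)+\tfrac\alpha2y^2\le2\varepsilon_j .$$
Khintchine's inequality gives $\mathbb E|Z_j|\ge\sqrt{n_j/2}$. Writing $s_j=\varepsilon_j\sqrt{n_j}$, we obtain
$$\mathbb E R\ge d\sum_{j<K}\Big(\frac{s_j}6-\frac{\alpha s_j^2}2\Big),\qquad\sum_tf_t(x_*)^p\le d\sum_{j<K}n_j(2\varepsilon_j)^p.\tag{7}$$

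Append sufficiently many copies of $\Psi(x^{(i)}-x_*^{(i)})$ for each $i$. This makes $x_*$ the unique best action, reaches any large horizon, and preserves (7).

**Exponents below two.** Put $q=2-p$ and $n_j=16^jn$. Then $s_j=\varepsilon_0\sqrt n$, and the second bound in (7) equals $nd^{1-p/2}\sum_{j<K}4^{jq}$.

For convex losses, take $\alpha=0$, $K=\lceil1/q\rceil$ and $n=\lfloor Ld^{p/2-1}/(4K)\rfloor$. The constraint holds, and
$$\mathbb ER\ge K\sqrt{dn}/12\gtrsim\sqrt{d^{p/2}L/q}.$$

For exp-concave losses, take $n=\lfloor1/(6\alpha\varepsilon_0)\rfloor^2$. Then $s_j\in[\frac1{12\alpha},\frac1{6\alpha}]$, so $\mathbb ER\ge dK/(144\alpha)$. The constraint holds whenever $dn4^{Kq}/q\le L$. For large $L$ this permits $K\ge\ln L/(2q)$.

For strongly convex losses, use the one-dimensional construction with $\alpha=\lambda$, on a segment in $\mathbb R^d$.

**Exponent two.** Take $d=1$, $\alpha=\lambda$ and $n_j=\lfloor16^j/(2(j+1)^2)\rfloor$. The sum of squared losses is at most $\pi^2/12<1$. Since $(j+1)s_j\to1/\sqrt8$, the first bound in (7) tends to infinity with $K$. $\blacksquare$

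### Proof of Theorem 5

The losses are affine, so we may replace a randomized learner by its mean. In the first $n$ rounds use $f_t(x)=1+\xi_tx/2$ with independent uniform signs. Put
$$Y=A-\tfrac12\sum_{t\le n}\xi_tx_t,\qquad Z=-\sum_{t\le n}\xi_t,\qquad b=\tfrac18\sqrt{n\ln n}.$$

Continuing with $n+1$ plus signs makes $0$ the best action, and its loss is constant. The hypothesis therefore forces $Y\ge0$ on every prefix. Also $\mathbb EY=A$.

Continuing with minus signs makes $1$ the best action, with regret at least $A-Y+Z/2$. Suppose this is always below $b$. Then $Y>b$ whenever $Z\ge4b$, and Markov's inequality gives $\Pr(Z\ge4b)\le A/b$.

The de Moivre–Laplace estimate gives $\Pr(Z\ge\frac12\sqrt{n\ln n})=n^{-1/8+o(1)}$. This is a contradiction for large $n$. $\blacksquare$

## Proof of Lemmas

### Proof of Lemma 1

The convex and strongly convex cases follow from the subgradient inequalities and $\|g_t\|\le1$.

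An $\alpha$-exp-concave function is also $\nu$-exp-concave. Put $r=\langle g_t,x_t-x\rangle$. The one-sided derivative of $f_t$ at $x_t$ in the direction $x-x_t$ is at least $-r$. Concavity therefore gives $e^{-\nu f_t(x)}\le e^{-\nu v_t}(1+\nu r)$. Now use $\ln(1+y)\le y-y^2/4$ on $(-1,1]$. $\blacksquare$

### Proof of Lemma 3

Distinguishing $|s|\le\sigma$ from $|s|>\sigma$ shows that $\chi(\sigma)|s|\le\phi(\sigma)+\phi(s)$. It follows that
$$(c-1)(e-a)\le2\chi(|a|)|2e|-4\phi(a)\le8\phi(e)-2\phi(a),$$
and that
$$\chi(\sigma)|e-a|\le\phi(e)+\phi(a)+2\phi(\sigma).$$
Add the two inequalities. $\blacksquare$

### Proof of Lemma 4

Start from $\kappa I_{d+1}$ and add the matrices $w_tb_tb_t^\top$, $t\in\mathcal A'$, in order. Let $C$ be the matrix just before step $t$, and let $C_s=C+sb_tb_t^\top$ for $0\le s\le w_t$.

Since $C\preceq K_t$, inequality (1) gives $b_t^\top C^{-1}b_t\ge2\Delta_t/3$. Also $w_t\Delta_t=\chi(\sigma_t)^2/8\le\frac12$. The Sherman–Morrison formula then gives $b_t^\top C_s^{-1}b_t\ge\Delta_t/2$.

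By Jensen's inequality in an eigenbasis of $C_s$,
$$-\frac{d}{ds}\mathrm{tr}\,C_s^{-\zeta}=\zeta\,b_t^\top C_s^{-1-\zeta}b_t\ge\zeta\|b_t\|^{-2\zeta}\big(b_t^\top C_s^{-1}b_t\big)^{1+\zeta}\ge\frac{\zeta\Delta_t^{1+\zeta}}{16}.$$
Step $t$ therefore lowers the trace by at least $\zeta\Delta_t/(16B)$. The trace starts at $(d+1)\kappa^{-\zeta}\le2d\kappa^{-\zeta}$ and stays positive. $\blacksquare$

### Proof of Lemma 5

Since $|\ell_t-m|\le4$, we have $P\le4T$. With $s_t=\sqrt d\,|\ell_t-m|$, the definition of $\phi$ gives
$$\sqrt d\,P\le\sum_t\min\{s_t,\ s_t^{2-q'}/q'\}.$$

If $q\ge2^{-J}$, choose $q'\in(q/2,q]$. Each summand is at most $2s_t^p/q$, by the second entry when $s_t\le1$ and by the first otherwise.

If $q<2^{-J}$, choose $q'=1$. Since $q<1/T$, we have $s_t\le1/T+s_t^p/q$.

In both cases $\sqrt d\,P\le2N$. $\blacksquare$

### Proof of Lemma 6

Define the Bregman divergence
$$\mathcal D(u,\omega)=\sum_e\beta_e^{-1}\big(u_e\ln(u_e/\omega_e)-u_e+\omega_e\big).$$
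For $\omega'=\mathrm{Prox}(\omega,c)$ and any probability vector $u$,
$$\langle\omega'-u,c\rangle=\mathcal D(u,\omega)-\mathcal D(u,\omega')-\mathcal D(\omega',\omega).\tag{8}$$
If all $|\beta_ec_e|\le1$, maximizing over nonnegative vectors $\omega'$ gives
$$\langle\omega-\omega',c\rangle-\mathcal D(\omega',\omega)\le\sum_e\frac{\omega_e}{\beta_e}\big(\exp(-\beta_ec_e)-1+\beta_ec_e\big)\le\sum_e\omega_e\beta_ec_e^2.\tag{9}$$

Apply (8) to both updates of round $t$, and (9) to the second. We have $|a_{t,e}|\le4$, so $c_e=a_{t,e}+4\beta_ea_{t,e}^2$ satisfies $|c_e|\le2|a_{t,e}|$. The right side of (9) is thus canceled by the correction terms in $\langle\omega_t,c\rangle$.

Note that $m_{t,e}+a_{t,e}=h_t^0(y_{t,e})$ and that $h_t^0$ is affine. Take $u$ to be the point mass at $e$ and sum over $t$:
$$\sum_t\big[h_t^0(\bar y_t)-h_t^0(y_{t,e})-4\beta_ea_{t,e}^2\big]\le\frac{\ln(1/\hat\omega_{1,e})}{\beta_e}+\sum_{e'}\frac{\hat\omega_{1,e'}}{\beta_{e'}}\lesssim\frac{i+j}\eta .$$
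Finally, $4\beta_ea^2=\eta a^2/4\le\eta|a|\min\{1,|a|\}\le\phi(a)$ for $|a|\le4$, because $\tau\le1$. $\blacksquare$

### Proof of Lemma 7

For an expert in the pool, put $r_t=\langle g_t,x_t-y_t\rangle$. The definitions of the scores give
$$v_t-\mathrm{sc}_t\le r_t-\gamma(r_t-o_t)^2,\qquad\gamma|r_t-o_t|\le\tfrac12.$$
Use $e^{y-y^2}\le1+y$ for $|y|\le\frac12$, and then $e^y(1-y)\le1$, to obtain
$$\pi_{t+1}\le\pi_te^{\gamma o_t}\big(1+\gamma(r_t-o_t)\big)\le\pi_t+\gamma\pi_te^{\gamma o_t}r_t .$$
By the choice of $x_t$, the last terms sum over the pool to
$$-\theta\langle g_t,x_t-\bar y_t\rangle=-\theta\big(v_t-h_t^0(\bar y_t)\big).$$
Summing over $t$ proves the first claim. The second follows from $\pi_{T+1}\le W$. $\blacksquare$

### Proof of Lemma 8

Let $\Phi_t(x)=\|x-x_0\|^2/(2\gamma)+\sum_{s<t}h_s^{2\gamma}(x)$. The Hessian of $\Phi_{t+1}$ is $B_t=I_d/\gamma+4\gamma\sum_{s\le t}M_s$. Expand $\Phi_{t+1}$ at $y_t$ and use the optimality condition of $y_t$ to get
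$$\min\Phi_{t+1}\ge\min\Phi_t+h_t^{2\gamma}(y_t)-\tfrac12\|\nabla h_t^{2\gamma}(y_t)-g_{t-1}\|_{B_t^{-1}}^2.$$

Put $n_t=g_t-g_{t-1}$. Since $M_t^2\preceq M_t$, the subtracted term is at most
$$\|n_t\|_{B_t^{-1}}^2+16\gamma^3\|y_t-x_t\|_{M_t}^2.$$
As $16\gamma^3\le\gamma$, summation gives
$$\sum_t\big[h_t^\gamma(y_t)-h_t^{2\gamma}(x_*)\big]\le\frac1{2\gamma}+\sum_t\|n_t\|_{B_t^{-1}}^2.$$

For the convex type, the last sum equals $\gamma V$, and the scores add another $\gamma V$.

For the curved types, use $n_sn_s^\top\preceq2g_sg_s^\top+2g_{s-1}g_{s-1}^\top$. It gives $B_t\succeq I_d+\gamma\sum_{s\le t}n_sn_s^\top$ in the exp-concave case, and $B_t\succeq(1+\gamma\sum_{s\le t}\|n_s\|^2)I_d$ in the strongly convex case. Lemma 2 completes the proof. $\blacksquare$
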